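# An Entropy Equation for Target Encoding

Claude

*Autonomous unpublished manuscript*

## Abstract

A Bayesian target encoder learns a prior from all the categories of a variable, then uses it to predict the target within each category. We study how well this can be done without any model for the prior. The target may be discrete or continuous. Its conditional densities belong to a known family $\mathcal P$, uniformly bounded above and away from zero. The number of categories and their frequencies are arbitrary. Regret after $N$ observations is measured against an oracle that knows the data distribution up to a renaming of the categories.

Under logarithmic loss, we prove that the minimax regret vanishes if and only if $\mathcal P$ is totally bounded. For every connected family with more than one element, it equals $\varepsilon_N^2N^{o(1)}$, where $\varepsilon_N$ solves $\mathcal M(\varepsilon)=N\varepsilon^3$ and $\mathcal M$ is the packing number of $\mathcal P$. For smooth $d$-dimensional families, it is $N^{-2/(d+3)}$ up to logarithms. For $s$-Hölder densities on an interval, its exact order is $(\log N)^{-2s}$, and the exact order for encoding category means under squared loss is $(\log N)^{-2s-1}$. The main tool is an inequality bounding the share of the divergence between two Bayesian mixtures that is due to the last observation.

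## 1 Introduction

Target encoding replaces a category by an estimate of the target's mean, or more generally of its distribution, within that category. Rare categories need regularisation, which is usually obtained from a prior common to all categories (Micci-Barreca, 2001). Bouayad and Mihelich argue that the parameters of this prior should all be inferred from the data. They do so for a binary target and a beta prior, and they ask for extensions to multinomial and continuous targets, and for a better account of optimality.

Both requests lead to one question: how close can an encoder come to one that already knows the whole population of categories? That population need not follow a conjugate prior. Nor need the target be unrelated to a category's frequency; Hernández (2026) rejects the latter assumption on most of the real features he examines.

Comparison with such an oracle originates in compound decision theory (Hannan and Robbins, 1955), where qualitative results are known for compact families (Mashayekhi, 1993). Acharya et al. (2013) constructed a binary classifier that uniformly approaches the best label-invariant one. Orlitsky and Suresh (2015) studied the estimation of the category frequencies themselves. For that problem, Han et al. (2025) showed that nonparametric maximum likelihood attains the optimal regret $N^{-2/3}$ under Poisson sampling, up to logarithms of the sample and alphabet sizes. Greenshtein and Ritov (2009), Han and Niles-Weed (2024) and Liang and Han (2025) bound the advantage of the oracle over rules that treat each category separately.

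The likelihood-based analyses first estimate the marginal law of a category's data. They then convert a Hellinger bound for that law into a regret bound. The conversion uses formulas specific to Gaussian or Poisson observations (Jiang and Zhang, 2009; Shen and Wu, 2022; Han et al., 2025). For a general target, a category's data form a sample from an unknown density, and the obvious conversion loses a factor equal to the size of that sample.

### Main contributions and results

We give a conversion that applies to any family of densities bounded above and away from zero, under an entropy condition alone (theorem 3.1). It rests on the smoothness of a divergence between mixtures *as a function of the sample size*.

We deduce that the regret of target encoding is governed by the equation

$$\mathcal M(\varepsilon)=N\varepsilon^3. \tag{1}$$

Ordinary density estimation is governed by $\log\mathcal M(\varepsilon)=N\varepsilon^2$ (Le Cam, 1973; Birgé, 1983; Yang and Barron, 1999). To interpret (1), consider categories with about $\varepsilon^{-2}$ observations. Their data distinguish about $\mathcal M(\varepsilon)$ target distributions and $1/\varepsilon$ frequencies. At most $N\varepsilon^2$ such categories exist, so (1) marks the scale at which each distinguishable kind of category can occur once.

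We characterise the families with vanishing regret under logarithmic loss (theorem 3.2). We determine the regret of every nontrivial connected family up to a factor $N^{o(1)}$ (theorem 3.3). When the metric entropy grows like a power, we determine it up to constants (theorem 3.4). The results are statistical: we make no claim about running time and report no benchmark.

### Organisation of the paper

Section 2 defines the oracle and the regret. Section 3 constructs the encoder and states the theorems. Section 4 applies them to multinomial and continuous targets. The supplementary material, placed after the references, contains all the proofs.

### General notations

The target space $\mathbb Y$ carries a probability measure $\rho$, and $\|\cdot\|$ is the norm of $L^2(\rho)$. We write $|\cdot|$ for the cardinality of a set and for the mass of a measure. For densities $a,b$ of finite measures,

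$$h^2(a,b)=\int(\sqrt a-\sqrt b)^2,\qquad D(a\|b)=\int\Big(a\log\frac ab-a+b\Big).$$

We write $\mathrm{Poi}(n;\lambda)=e^{-\lambda}\lambda^n/n!$. The letters $c,C$ denote positive constants that depend only on $\mathcal P$ and may change between occurrences. The relation $\asymp$ means equality up to such constants.

## 2 Competitive target encoding

We fix a nonempty family $\mathcal P$ of probability densities with respect to $\rho$. Throughout the paper we assume that, for some $B>1$,

$$1/B\le f\le B\qquad(f\in\mathcal P). \tag{2}$$

On densities satisfying (2), the quantities $\|f-g\|^2$, $h^2(f,g)$ and $D(f\|g)$ are equivalent up to constants.

A categorical variable $X$ takes values in a finite set $\mathbb J$ of any size. Category $j$ has probability $p_j>0$, and the target $Y$ has density $f_j\in\mathcal P$ given $X=j$. We write $P=(p_j,f_j)_{j\in\mathbb J}$ and observe $N$ independent rows drawn from $P$. Category $j$ occurs $n_j$ times, with list of targets $\mathbf y_j\in\mathbb Y^{n_j}$.

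An encoder returns a density $\hat g_j$ for each category, seen or unseen. When $\mathbb Y\subset[0,1]$, it also returns a number $\hat\pi_j$ estimating the mean $\pi(f_j)=\int yf_j(y)\,\rho(dy)$. Its risks are

$$R^{\log}=\mathbb E\sum_jp_jD(f_j\|\hat g_j),\qquad R^{\rm sq}=\mathbb E\sum_jp_j\big(\hat\pi_j-\pi(f_j)\big)^2.$$

These are the excess logarithmic and squared losses on a new row.

An encoder is *symmetric* if renaming the categories in the data renames its outputs accordingly, in distribution if it is randomised. For either loss, $R^*(P)$ denotes the least risk of a symmetric encoder, *which may be chosen with full knowledge of $P$*. The minimax regret is

$$\mathrm{Reg}_N=\sup_{\mathbb J}\ \inf_{\text{encoders}}\ \sup_P\ \big[R(P)-R^*(P)\big].$$

The infimum ranges over all encoders that depend on $\mathcal P$ but not on $P$.

The risk of a symmetric encoder does not change if the pairs $(p_j,f_j)$ are relabelled uniformly at random. In that Bayesian model the optimal prediction is

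$$g_j^*=\frac{\mathbb E[p_jf_j\mid\text{data}]}{\mathbb E[p_j\mid\text{data}]},$$

and the optimal mean encoding is $\pi(g_j^*)$. These rules are symmetric, so they attain $R^*(P)$. The two regrets of a symmetric encoder are therefore

$$\mathbb E\sum_jp_jD(g_j^*\|\hat g_j)\qquad\text{and}\qquad\mathbb E\sum_jp_j\big(\hat\pi_j-\pi(g^*_j)\big)^2. \tag{3}$$

**Remark 2.1.** *Under any exchangeable prior on $P$, the Bayes encoder is symmetric. An encoder with small regret is thus nearly Bayes optimal for all such hierarchical models at once, whatever the dependence between $p_j$ and $f_j$.*

Let $\mathcal M(\varepsilon)$ be the supremum of the sizes of subsets of $\mathcal P$ whose pairwise distances exceed $\varepsilon$. When it is finite, a largest such subset is an $\varepsilon$-net, and all nets below are of this kind. The precise meaning of (1) is

$$\varepsilon_N=\inf\{\varepsilon>0:\mathcal M(\varepsilon)\le N\varepsilon^3\}.$$

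Note that $N^{-1/3}\le\varepsilon_N\le C$. Two further conditions are used only where stated.

- **(S)** We have $\|f-f'\|_\infty\le C\|f-f'\|$ for all $f,f'\in\mathcal P$.
- **(M)** We have $\mathbb Y\subset[0,1]$, and for all $f\in\mathcal P$ and $u\in(0,1]$ there is $f'\in\mathcal P$ with $\|f-f'\|\le u$ and $|\pi(f)-\pi(f')|\ge cu$.

Condition (M) holds for every convex family on which the mean is not constant.

## 3 Nonparametric inference

Suppose for the moment that the number of rows is Poisson with mean $t$, and put $\lambda_j=tp_j$. The lists $\mathbf y_j$ are then independent. Those of length $m$ have intensity

$$F_m=\sum_j\mathrm{Poi}(m;\lambda_j)\,f_j^{\otimes m}.$$

Call a rule *separable* if its output for $j$ is a fixed function of $\mathbf y_j$. The best one, $g^\circ$, is the conditional mean of $f_j$ given $\mathbf y_j$ when $j$ is drawn with probability $p_j$. Since $\lambda\,\mathrm{Poi}(n;\lambda)=(n+1)\mathrm{Poi}(n+1;\lambda)$, we have

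$$g^\circ(\mathbf y)=\frac{F_{n+1}(\mathbf y,\cdot)}{\int F_{n+1}(\mathbf y,y)\,\rho(dy)}\qquad(\mathbf y\in\mathbb Y^n). \tag{4}$$

This is the identity of Good (1953) and Robbins (1956); Hernández (2026) uses its binary form for target encoding. Categories seen $n+1$ times tell us how to encode those seen $n$ times.

We estimate $F=(F_1,\dots,F_L)$, viewed as one measure on the disjoint union of $\mathbb Y^1,\dots,\mathbb Y^L$. A *model* is a finite set $\mathcal F$ of sequences $F'=(F'_1,\dots,F'_L)$ in which each $F'_m$ is a nonzero finite positive combination of densities $f^{\otimes m}$, with $f\in\mathcal P$. The integer cut-off $L$ and a resolution $\delta$ will satisfy

$$1/N\le\delta\le1,\qquad1\le L\le N,\qquad L\delta^2\le\log N,\qquad\mathcal M(\delta)\le N. \tag{5}$$

We also use a *pilot* estimate $\tilde f(\mathbf y)$, which minimises $\|g\|^2-\frac2n\sum_{i=1}^ng(y_i)$ over a $\delta$-net. It is a fixed point of the net if $n=0$. We put $\sigma_n^2=C_1\log N/(n+1)$, with $C_1$ fixed in section A. The encoder is summarised in algorithm 1, for $N$ large. The choices of $\delta$, $L$ and $\mathcal F$ are given in section E; they depend only on $N$ and $\mathcal P$.

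> **Data:** the $N$ rows, $\delta$, $L$, $\mathcal F$
> **Result:** $(\hat g_j,\hat\pi_j:j\in\mathbb J)$
>
> 1. Draw $N'$ from the Poisson law with mean $N-3\sqrt{N\log N}$. If $N'>N$, return a fixed element of $\mathcal P$ and its mean. Otherwise keep the first $N'$ rows.
> 2. Let $\hat F$ maximise $\mathcal L(F')=\sum_{j:1\le n_j\le L}\log F'(\mathbf y_j)-|F'|$ over $\mathcal F$.
> 3. For each $j$ with $n_j<L$, compute $\hat g_j$ by (4) with $\hat F$ in place of $F$. Replace it by $\tilde f(\mathbf y_j)$ if $\|\hat g_j-\tilde f(\mathbf y_j)\|>4\sigma_{n_j}$. Put $\hat\pi_j=\pi(\hat g_j)$.
> 4. For each $j$ with $n_j\ge L$, put $\hat g_j=\tilde f(\mathbf y_j)$, and let $\hat\pi_j$ be the average of $\mathbf y_j$.

Algorithm 1: prior unknown

The likelihood step controls the error in the joint law of $m$ observations, whereas (4) involves only the conditional law of the last one. We need the last observation to account for roughly a fraction $1/m$ of the error.

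For nonzero, finitely supported positive measures $A,A'$ on $\mathcal P$, put $A_n=\int f^{\otimes n}dA(f)$, define $A'_n$ likewise, and let

$$\Delta_n=\int\frac{(A_n-A'_n)^2}{A_n+A'_n}\,d\rho^{\otimes n}.$$

**Theorem 3.1.** *Assume (2). Let $N\ge3$ and $1\le m\le N$, and suppose that $\mathcal M\big(\sqrt{(\log N)/m}\big)\le N$. Then, for all $A,A'$,*

$$m(\Delta_m-\Delta_{m-1})\le\Gamma_N\Big(\Delta_m+\frac{|A|+|A'|}N\Big),$$

*with $\Gamma_N=e^{C\sqrt{\log N}}$. Under (S), one can take $\Gamma_N=C\log^8N$.*

Jiang and Zhang (2009) obtain their Gaussian inequality by interpolating between derivatives in the observation. We interpolate between finite differences in $n$, which requires no structure on $\mathbb Y$.

We now state the results on regret. All their upper bounds are attained by algorithm 1.

**Theorem 3.2.** *Under (2), $\mathrm{Reg}_N^{\log}\to0$ if and only if $\mathcal P$ is totally bounded in $L^2(\rho)$.*

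**Theorem 3.3.** *Assume (2), and suppose that $\mathcal P$ is connected in $L^2(\rho)$ and has more than one element. For all large $N$,*

$$\frac{c\,\varepsilon_N^2}{\log N}\le\mathrm{Reg}_N^{\log}\le e^{C\sqrt{\log N}}\,\varepsilon_N^2.$$

*Under (S), the upper bound improves to $C\varepsilon_N^2\log^{10}N$. Under (M), the same statements hold for $\mathrm{Reg}_N^{\rm sq}$.*

For large families, $\varepsilon_N$ decreases so slowly that the gap in theorem 3.3 matters. The next result closes it.

**Theorem 3.4.** *Assume (2), and suppose that $\log\mathcal M(\varepsilon)\asymp\varepsilon^{-\alpha}$ as $\varepsilon\to0$, for some $\alpha>0$. Then, as $N\to\infty$,*

$$\mathrm{Reg}_N^{\log}\asymp\varepsilon_N^2\asymp(\log N)^{-2/\alpha}.$$

*If (M) also holds, then $\mathrm{Reg}_N^{\rm sq}\asymp(\log N)^{-1-2/\alpha}$.*

**Remark 3.5.** *The variable $Y$ may include other explanatory variables alongside the response. By (3) and the chain rule for $D$, the logarithmic upper bounds then hold for predicting the response from the category and those variables.*

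## 4 Multinomial and continuous targets

Consider a target with $d+1$ classes, whose probabilities are only required to be at least a fixed number in $(0,1/(d+1))$. Then (S) holds and $\mathcal M(\varepsilon)\asymp\varepsilon^{-d}$. Condition (M) holds once the classes are identified with distinct points of $[0,1]$.

More generally, call a family *smooth of dimension $d$* if it is indexed by a compact box in $\mathbb R^d$ with nonempty interior, and both $\|f_\theta-f_{\theta'}\|$ and $\|f_\theta-f_{\theta'}\|_\infty$ are of order $|\theta-\theta'|$. Minimal exponential families with bounded sufficient statistics, restricted to such a box, are examples. They satisfy (M) when $y$ is one of the statistics. For a normal target truncated to $[0,1]$, with both natural parameters varying across categories, the regret is thus $N^{-2/5}$ up to logarithms.

Finally, consider the Lebesgue densities on $[0,1]$ that satisfy (2) and lie in a fixed $s$-Hölder ball centred at $1$. This family is convex, and $\log\mathcal M(\varepsilon)\asymp\varepsilon^{-1/s}$ (Kolmogorov and Tikhomirov, 1959). Here algorithm 1 pools information only for categories seen fewer than a constant times $(\log N)^{2s+1}$ times. For all other categories it uses the plain local mean, and this attains the minimax order.

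Table 1: Minimax regret under (2)

| family | logarithmic loss | squared loss, under (M) | precision |
|---|---|---|---|
| $d+1$ classes, or smooth of dimension $d$ | $N^{-2/(d+3)}$ | $N^{-2/(d+3)}$ | logarithmic factors |
| $s$-Hölder densities on $[0,1]$ | $(\log N)^{-2s}$ | $(\log N)^{-2s-1}$ | constant factors |
| all densities on $[0,1]$ | does not vanish | not treated | |

## Conclusion and further directions

Under (2), the prior of a target encoder can be inferred without any model, with vanishing logarithmic regret, exactly when the family of target distributions is totally bounded. For connected families, equation (1) gives the cost up to a subpolynomial factor, uniformly in the number of categories.

We do not know whether the factor $e^{C\sqrt{\log N}}$ in theorems 3.1 and 3.3 can always be replaced by a power of $\log N$. It would also be useful to remove (2), which excludes untruncated normal targets and class probabilities near zero, and to adapt to an unknown family. On the practical side, it remains to attain these rates with a moment-based iteration as fast as that of Bouayad and Mihelich.

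## References

J. Acharya, A. Jafarpour, A. Orlitsky, and A. T. Suresh. Optimal probability estimation with applications to prediction and classification. In *Conference on Learning Theory*, pages 764–796, 2013.

A. R. Barron and T. M. Cover. Minimum complexity density estimation. *IEEE Transactions on Information Theory*, 37, 1991.

L. Birgé. Approximation dans les espaces métriques et théorie de l'estimation. *Z. Wahrscheinlichkeitstheorie verw. Gebiete*, 65, 1983.

L. Birgé and P. Massart. Minimum contrast estimators on sieves: exponential bounds and rates of convergence. *Bernoulli*, 4, 1998.

A. Bouayad and M. Mihelich. Spectral target encoding. Manuscript.

H. Ehlich and K. Zeller. Schwankung von Polynomen zwischen Gitterpunkten. *Mathematische Zeitschrift*, 86, 1964.

I. J. Good. The population frequencies of species and the estimation of population parameters. *Biometrika*, 40, 1953.

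E. Greenshtein and Y. Ritov. Asymptotic efficiency of simple decisions for the compound decision problem. In *Optimality: The Third Erich L. Lehmann Symposium*, 2009.

Y. Han and J. Niles-Weed. Approximate independence of permutation mixtures. *arXiv:2408.09341*, 2024.

Y. Han, J. Niles-Weed, Y. Shen, and Y. Wu. Besting Good–Turing: optimality of non-parametric maximum likelihood for distribution estimation. *arXiv:2509.07355*, 2025.

J. F. Hannan and H. Robbins. Asymptotic solutions of the compound decision problem for two completely specified distributions. *Annals of Mathematical Statistics*, 26, 1955.

D. G. Hernández. When is simple target encoding optimal? Moment exactness for sparse categorical features, and the limits of estimating their information. *arXiv:2611.37578*, 2026.

W. Jiang and C.-H. Zhang. General maximum likelihood empirical Bayes estimation of normal means. *Annals of Statistics*, 37, 2009.

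A. N. Kolmogorov and V. M. Tikhomirov. $\varepsilon$-entropy and $\varepsilon$-capacity of sets in function spaces. *Uspekhi Matematicheskikh Nauk*, 14, 1959.

L. Le Cam. Convergence of estimates under dimensionality restrictions. *Annals of Statistics*, 1, 1973.

Y. Liang and Y. Han. Sharp mean-field analysis of permutation mixtures and permutation-invariant decisions. *arXiv:2509.12584*, 2025.

M. Mashayekhi. On equivariance and the compound decision problem. *Annals of Statistics*, 21, 1993.

D. Micci-Barreca. A preprocessing scheme for high-cardinality categorical attributes in classification and prediction problems. *ACM SIGKDD Explorations Newsletter*, 3, 2001.

A. Orlitsky and A. T. Suresh. Competitive distribution estimation: why is Good–Turing good. In *Advances in Neural Information Processing Systems*, 2015.

G. Pisier. Remarques sur un résultat non publié de B. Maurey. In *Séminaire d'analyse fonctionnelle*, 1981.

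H. Robbins. An empirical Bayes approach to statistics. In *Proceedings of the Third Berkeley Symposium*, 1956.

Y. Shen and Y. Wu. Empirical Bayes estimation: when does $g$-modeling beat $f$-modeling in theory (and in practice)? *arXiv:2211.12692*, 2022.

Y. Yang and A. Barron. Information-theoretic determination of minimax rates of convergence. *Annals of Statistics*, 27, 1999.

# Supplementary material

## A Preliminaries

**Lemma A.1.** *Let $\mathcal G\subset\mathcal P$ be finite, and let $f\in\mathcal P$ lie within distance $\delta\ge0$ of $\mathcal G$. Compute the pilot over $\mathcal G$ from $n$ draws of $f$. For $x\ge0$, with probability at least $1-e^{-x}$,*

$$\|\tilde f-f\|^2\le C\Big(\delta^2+\frac{1+\log|\mathcal G|+x}{n+1}\Big).$$

*Proof.* The case $n=0$ follows from (2). Let $g_0\in\mathcal G$ be nearest to $f$, and let $g\in\mathcal G$ have $v=\|g-f\|\ge2\delta$. The criterion at $g$ minus that at $g_0$ is an average of $n$ independent terms. They have mean at least $3v^2/4$, range at most $4B$ and variance at most $9Bv^2$. By Bernstein's inequality, the average is nonpositive with probability at most $e^{-cnv^2}$. A union bound concludes. ∎

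Under (5), we can therefore fix $C_1\ge1$ so that, for all $f\in\mathcal P$ and $n<L$,

$$\Pr\big(\|\tilde f-f\|>\sigma_n\big)\le N^{-30}. \tag{6}$$

We also use the Chernoff bound for a Poisson variable $n$ with mean $\lambda$:

$$\Pr\big(|\sqrt n-\sqrt\lambda|\ge x\big)\le2e^{-x^2}. \tag{7}$$

**Lemma A.2.** *Let $Q_\theta$ be a positive probability density indexed by a random $\theta$ with finitely many values, and let $\bar Q=\mathbb EQ_\theta$. Suppose that the values split into at most $K$ cells, with $\int Q_\theta^2/Q_{\theta'}\le V$ within each cell. Then $\mathbb E\int Q_\theta^2/\bar Q\le KV$. Consequently, the average of $s$ independent draws of $Q_\theta$ has expected $\chi^2$-divergence at most $KV/s$ from $\bar Q$. If $\theta$ is uniform, this also holds for draws without replacement.*

*Proof.* Let a cell have probability $w>0$ and conditional mean density $\bar Q_0$. Then $\bar Q\ge w\bar Q_0$, and convexity of $1/x$ gives $\int Q_\theta^2/\bar Q_0\le V$ in that cell. Each cell thus contributes at most $V$. The remaining claims follow by bounding the pointwise variance of the average. ∎

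## B Proof of theorem 3.1

Let $g$ and $g'$ be the conditional densities of the last coordinate under $A_m$ and $A'_m$, given the others. Put $u=A_{m-1}/(A_{m-1}+A'_{m-1})$. Expanding the square gives

$$\Delta_m-\Delta_{m-1}=\int(A_{m-1}+A'_{m-1})\,4u^2(1-u)^2\left[\int\frac{(g-g')^2}{ug+(1-u)g'}\,d\rho\right]d\rho^{\otimes(m-1)}. \tag{8}$$

In particular, $\Delta_n$ is nondecreasing in $n$. Put $W=|A|+|A'|$, fix an integer $k\ge2$, and write $\nabla$ for the forward difference in $n$. We first bound $\nabla^k\Delta_n$ for $m/2\le n\le m-k$.

**Localisation.** Let $\psi(a,a')=(a-a')^2/(a+a')$. This function is homogeneous of degree one, and its first partial derivatives are bounded by $3$ in absolute value.

Denote the first $n$ observations by $\mathbf x$. Let $\tilde f(\mathbf x)$ be the pilot over a $\sqrt{(\log N)/m}$-net, and define

$$\mathbb B_{\mathbf x}=\{f\in\mathcal P:\|f-\tilde f(\mathbf x)\|^2\le Ck(\log N)/m\}.$$

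By lemma A.1, a sample from $f$ has $f\notin\mathbb B_{\mathbf x}$ with probability at most $N^{-k}\le m^{-k}$. In each of $\Delta_n,\dots,\Delta_{n+k}$, restrict the integrals over $A$ and $A'$ to $\mathbb B_{\mathbf x}$. This changes $\nabla^k\Delta_n$ by at most $3\cdot2^km^{-k}W$.

Let $\beta$ bound $|\log(f/\tilde f(\mathbf x))|$ uniformly over these balls. We may always take $\beta=2\log B$. Under (S), we may take $\beta=C\sqrt{k(\log N)/m}$.

**Cancellation.** Fix $\mathbf x$. Let $\mu,\mu'$ be the restrictions to $\mathbb B_{\mathbf x}$ of $f^{\otimes n}(\mathbf x)\,dA(f)$ and $f^{\otimes n}(\mathbf x)\,dA'(f)$. If both vanish, $\mathbf x$ contributes nothing. Otherwise, by homogeneity, we may normalise so that $|\mu|+|\mu'|=1$.

Put $\xi_f=f/\tilde f-1$, and draw $y_1,\dots,y_k$ independently from $\tilde f$. Then

$$\mathbb E\,\xi_f(y_l)=0,\qquad\mathbb E\,\xi_f(y_l)^2\le Ck(\log N)/m.$$

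For $s\in[0,1]^k$, define

$$a(s)=\int\prod_{l=1}^k\big(1+s_l\xi_f(y_l)\big)\,d\mu(f),$$

define $a'(s)$ likewise, and let $G(s)=\mathbb E\,\psi(a(s),a'(s))$. At a vertex of the cube with $i$ coordinates equal to one, $G$ is the contribution of $\mathbf x$ to the restricted $\Delta_{n+i}$, again by homogeneity. The contribution to the $k$th difference is therefore the alternating sum of $G$ over the vertices.

When $s_l=0$, neither $a$ nor $a'$ depends on $y_l$, while $\partial_la$ and $\partial_la'$ have mean zero in $y_l$. Hence $\partial_lG$ vanishes on the face $s_l=0$. Taylor's formula, applied in each variable, shows that the alternating sum equals

$$\int_{[0,1]^k}\prod_{l=1}^k(1-s_l)\ \partial_1^2\cdots\partial_k^2G(s)\,ds. \tag{9}$$

**The mixed derivative.** Write $\psi=v^2/b$, with $v=a-a'$ and $b=a+a'$. We have $|v|\le b$ and $b\ge e^{-\beta k}$. Every partial derivative of $v^2/b$ of order $1\le i\le2k$ is at most $2\,i!\,b^{1-i}\le2(2k)!\,e^{2\beta k^2}$ in absolute value.

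The chain rule expands $\partial_1^2\cdots\partial_k^2\psi$ over the partitions of the $2k$ differentiations into blocks, each block acting on $v$ or on $b$. There are at most $(4k)^{2k}$ terms. Since $v$ and $b$ are affine in each $s_l$, a nonzero term has each index $l$ in two different blocks. A block $I$ contributes a factor bounded by

$$e^{\beta k}\int\prod_{l\in I}|\xi_f(y_l)|\,d(\mu+\mu')(f).$$

Write the product over blocks as a multiple integral, with one variable $f$ per block. Its expectation factorises over $l$, and each factor has the form $\mathbb E|\xi_f(y_l)\xi_{f'}(y_l)|\le Ck(\log N)/m$. Thus (9) is at most $(Ck^5e^{4\beta k}(\log N)/m)^k$ in absolute value.

We undo the normalisation, integrate over $\mathbf x$ and add the localisation error. This gives

$$|\nabla^k\Delta_n|\le W(\Theta/m)^k,\qquad\Theta=Ck^5e^{4\beta k}\log N\ge2. \tag{10}$$

**Interpolation.** Let $w=\lfloor m/(\Theta N^{1/k})\rfloor\le m/2$. If $w<2k^2$, then

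$$m(\Delta_m-\Delta_{m-1})\le m\Delta_m\le2k^2\Theta N^{1/k}\Delta_m.$$

Otherwise, let $q$ be the polynomial of degree less than $k$ with $q(i)=\Delta_{m-i}$ for $0\le i<k$. Summing (10) $k$ times gives, for integers $0\le i\le w$,

$$|q(i)-\Delta_{m-i}|\le\binom ikW(\Theta/m)^k\le W/N.$$

By monotonicity, $|q(i)|\le E:=\Delta_m+W/N$ at these integers.

We conclude by the argument of Ehlich and Zeller (1964). Let $E'$ be the maximum of $|q|$ on $[0,w]$. Markov's polynomial inequality gives $|q'|\le2k^2E'/w$ there. Hence $E'\le E+k^2E'/w$, so $E'\le2E$. It follows that

$$m(\Delta_m-\Delta_{m-1})=m\big(q(0)-q(1)\big)\le4k^2mE/w\le8k^2\Theta N^{1/k}E.$$

In general, take $k=\lceil\sqrt{\log N}\rceil$. Under (S), take $k=\lceil\log N\rceil$. If $m\ge\log^4N$, then $\beta k\le C$ and the last factor in front of $E$ is at most $C\log^8N$. For smaller $m$, the bound $m\Delta_m$ suffices. ∎

## C Learning the best separable rule

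In sections C and D, $N$ is large, (5) holds, and the number of rows is Poisson with mean $t\in[N/2,2N]$. We apply steps 2 to 4 of algorithm 1. Put

$$\Gamma=\min(L,\Gamma_N),\qquad\Xi=1+\log|\mathcal F|+\min_{F'\in\mathcal F}D(F\|F').$$

We may assume $\Gamma_N\ge\log N$.

**Proposition C.1.** *We have*

$$\mathbb E\sum_{j:n_j<L}p_j\|\hat g_j-g^\circ(\mathbf y_j)\|^2\le\frac CN\big(\Gamma\,\Xi+\log^2N\,\log|\mathcal F|\big).$$

*Proof.* **The likelihood step.** We follow Barron and Cover (1991). Independence of the lists and $1+x\le e^x$ give, for fixed $F'$,

$$\mathbb E\prod_{j:1\le n_j\le L}\sqrt{F'(\mathbf y_j)/F(\mathbf y_j)}\le\exp\Big(\int\sqrt{FF'}-|F|\Big).$$

Equivalently, $\mathbb E\exp\frac12[\mathcal L(F')-\mathcal L(F)+h^2(F,F')]\le1$. Summing over $\mathcal F$ and using Jensen's inequality yields

$$\mathbb E\big[\mathcal L(\hat F)-\mathcal L(F)+h^2(F,\hat F)\big]\le2\log|\mathcal F|.$$

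For each $F'\in\mathcal F$, we have $\mathcal L(\hat F)\ge\mathcal L(F')$ and $\mathbb E[\mathcal L(F)-\mathcal L(F')]=D(F\|F')$. Therefore

$$\mathbb E\,h^2(F,\hat F)\le2\,\Xi. \tag{11}$$

**Typical categories.** Call $j$ *typical* if

$$n_j<L,\qquad\|g^\circ(\mathbf y_j)-\tilde f(\mathbf y_j)\|\le2\sigma_{n_j},\qquad\lambda_j\le C(n_j+1)\log N.$$

Draw $j$ with probability $p_j$. As $g^\circ$ is a conditional mean,

$$\|g^\circ-\tilde f\|\le\sigma_{n_j}+C\Pr\big(\|f_j-\tilde f\|>\sigma_{n_j}\mid\mathbf y_j\big).$$

For $n<L$, we have $\sigma_n\ge N^{-1/2}$. By (6), (7) and Markov's inequality, the probability that $n_j<L$ and $j$ is not typical is at most $CN^{-29}$. All losses are bounded, so these categories contribute at most $CN^{-29}$.

**A fixed candidate.** Fix $F'\in\mathcal F$. Let $g'$ be the rule (4) computed from $F'$, and let $\bar g'$ be that rule after the replacement in step 3. For a typical category,

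$$\|\bar g'-g^\circ\|\le\min\big(\|g'-g^\circ\|,\,6\sigma_{n_j}\big).$$

Indeed, if a replacement occurs, then $\|g'-g^\circ\|\ge2\sigma_{n_j}\ge\|\tilde f-g^\circ\|$. Hence

$$S(F')=\sum_{j\text{ typical}}\lambda_j\|\bar g'(\mathbf y_j)-g^\circ(\mathbf y_j)\|^2$$

is a sum of independent terms in $[0,b]$, with $b=C\log^2N$. By the Poisson identity used in (4), its mean $\bar S(F')$ satisfies

$$\bar S(F')\le\sum_{m=1}^Lm\int\min\big(\|g'-g^\circ\|^2,\,36\sigma_{m-1}^2\big)\,dF_m,$$

where the integrand is evaluated at the first $m-1$ coordinates.

For each $m$, apply (8) to the mixing measures of $F_m$ and $F'_m$. The region $1/4\le u\le3/4$ contributes at most $Cm(\Delta_m-\Delta_{m-1})$ to the $m$th term. Its complement has mass at most $4\Delta_{m-1}$, since $\Delta_{m-1}=\int(2u-1)^2(A_{m-1}+A'_{m-1})$. It therefore contributes at most $C\min(L,\log N)\Delta_m$.

Theorem 3.1 applies because of (5). Moreover, $\Delta_m\le2h^2(F_m,F'_m)$, $|F|\le2N$ and $|F'|\le2|F|+2h^2(F,F')$. Summing over $m$ gives

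$$\bar S(F')\le C\Gamma\big(h^2(F,F')+1\big). \tag{12}$$

**The selected candidate.** Since $e^x\le1+2x$ on $[0,1]$, we have $\mathbb E\exp[(S(F')-2\bar S(F'))/b]\le1$. Thus

$$\mathbb E\max_{F'\in\mathcal F}\big[S(F')-2\bar S(F')\big]\le b\log|\mathcal F|.$$

Apply this to $\hat F$, use (11) and (12), and divide by $t$. ∎

## D Comparing the separable rule with the oracle

Put $K=C\mathcal M(\delta)\delta^{-1}\log N$, with $C$ sufficiently large.

**Proposition D.1.** *We have*

$$\mathbb E\sum_{j:n_j<L}p_j\|g_j^*-g^\circ(\mathbf y_j)\|^2\le C\Big(\frac1L+\frac1{\sqrt N}+\frac{Ke^{CL\delta^2}\log^2N}N\Big).$$

The comparison through an additional noisy sample and a mutual information bound is adapted from Han et al. (2025). The use of $\chi^2$-information to control permutation mixtures comes from Han and Niles-Weed (2024).

*Proof.* On any range of counts, the left side is the difference between the squared $L^2$ risks of $g^\circ$ and $g^*$, restricted to that range. This is Pythagoras' identity in the relabelled model.

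**Unseen categories.** By symmetry, $g^*$ takes a common value on them. The best common value in hindsight is the $p_j$-weighted average of their densities. By (2), the excess loss of $g^\circ$ over that average is at most

$$C\Big\|\sum_jp_j\big(g^\circ(\emptyset)-f_j\big)\mathbf 1\{n_j=0\}\Big\|.$$

The sum has mean zero and independent terms. Its expected squared norm is at most $C\sum_jp_j^2e^{-tp_j}\le C/N$. Unseen categories thus contribute at most $C/\sqrt N$.

**Reduction to a subpopulation.** Now consider the range $1\le n_j<L$. Let $\mathbb S=\{j:1/N\le\lambda_j\le2L\}$ and $J=|\mathbb S|\le2N^2$. A category outside $\mathbb S$ has a count in this range with probability at most $C/L$.

Replacing $g^\circ$ by the best separable rule for $\mathbb S$ can only increase its restricted risk. Revealing to the oracle the identities of all categories outside $\mathbb S$ can only decrease the oracle's. Up to an error $C/L$, it therefore suffices to treat the population $\mathbb S$ alone, which we may assume nonempty.

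Relabel it uniformly at random by $1,\dots,J$. Write $\Lambda=\lambda_1f_1$ for the now random intensity of the first category, and put

$$a=\mathbb E[\Lambda\mid\mathbf y_1,\dots,\mathbf y_J],\qquad b=\mathbb E[\Lambda\mid\mathbf y_1],\qquad\tau=\int\frac{(a-b)^2}{a+b}\,d\rho.$$

The two rules are $a/|a|$ and $b/|b|$. Normalising $\sqrt a$ and $\sqrt b$ in $L^2$ gives

$$|a|\,\big\|a/|a|-b/|b|\big\|^2\le16B\,h^2(a,b)\le16B\tau.$$

It remains to bound $(J/t)\,\bar\tau$, where $\bar\tau=\mathbb E[\tau\mathbf 1\{n_1<L\}]$.

**An information bound.** Give each category a second list $\mathbf y'_j$, conditionally independent of the first and with the same law. Put $Z_j=(\mathbf y_j,\mathbf y'_j)$. Entropies $H$ are taken relative to products of Poisson samples of intensity $\rho$, and are finite by (2). Let

$$T=\sum_{j=1}^JI(Z_j;Z_1,\dots,Z_{j-1})=JH(Z_1)-H(Z_1,\dots,Z_J).$$

Partition $\mathbb S$ according to a $\delta$-net for $f_j$ and a geometric grid of ratio $1+\delta$ for $\lambda_j$. There are at most $K$ cells. For two intensities $\Lambda',\Lambda''$ in one cell, the corresponding laws $Q',Q''$ of $Z_j$ satisfy

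$$\int\frac{Q'^2}{Q''}=\exp\Big(2\int\frac{(\Lambda'-\Lambda'')^2}{\Lambda''}\,d\rho\Big)\le e^{CL\delta^2}.$$

Given the identities of the first $j-1$ categories, $Z_j$ is independent of their data. Its law is then the average over the remaining $J-j+1$ categories, which form a uniform random subset. Data processing, the inequality $D\le\chi^2$ and lemma A.2 give

$$T\le\sum_{j=1}^J\frac{Ke^{CL\delta^2}}{J-j+1}\le CKe^{CL\delta^2}\log N. \tag{13}$$

Write $\mathbf Y,\mathbf Y'$ for the two collections of lists. Exchangeability and subadditivity of entropy give

$$JH(\mathbf y'_1\mid\mathbf Y)\ge H(\mathbf Y'\mid\mathbf Y)\ge JH(Z_1)-T-JH(\mathbf y_1).$$

That is, $I(\mathbf y'_1;\mathbf Y\mid\mathbf y_1)\le T/J$. Let $\Pi_a$ and $\Pi_b$ be the conditional laws of $\mathbf y'_1$ given $\mathbf Y$ and given $\mathbf y_1$. Since $h^2\le D$,

$$\mathbb E\,h^2(\Pi_a,\Pi_b)\le T/J. \tag{14}$$

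**From information to loss.** Fix $\mathbf Y$ with $n_1<L$. Let $\mathbb E_a,\mathbb E_b$ denote expectations over $(\Lambda,\mathbf y_1')$ under the two conditionings. Put

$$\varphi=\frac{a-b}{a+b},\qquad\bar\Lambda=\frac{a+b}2,\qquad U=\sum_{y\in\mathbf y'_1}\varphi(y)-\int\varphi\bar\Lambda\,d\rho.$$

By Cauchy–Schwarz,

$$\tau=\mathbb E_aU-\mathbb E_bU\le h(\Pi_a,\Pi_b)\sqrt{2(\mathbb E_a+\mathbb E_b)U^2}. \tag{15}$$

Given $\Lambda$, the mean of $U^2$ is $\int\varphi^2\Lambda+(\int\varphi(\Lambda-\bar\Lambda))^2$. The last term is at most $2h^2(\Lambda,\bar\Lambda)\int\varphi^2(\Lambda+\bar\Lambda)$, and also at most $16L^2$. Since $\int\varphi^2(a+b)=\tau$, we get for any $\kappa>0$

$$(\mathbb E_a+\mathbb E_b)U^2\le(1+4\kappa)\tau+16L^2(\mathbb E_a+\mathbb E_b)\mathbf 1\{h^2(\Lambda,\bar\Lambda)>\kappa\}. \tag{16}$$

To control the last term, let $\tilde\Lambda=(n_1+1)\tilde f(\mathbf y_1)$. By (6) and (7), the event that $n_1<L$ and $h^2(\Lambda,\tilde\Lambda)>C\log N$ has probability at most $CN^{-30}$. Let $\omega$ be the average of its two conditional probabilities, so that $\mathbb E\omega\le CN^{-30}$.

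On $\{n_1<L\}$, we always have $h^2(\Lambda,\tilde\Lambda)\le3L$. Convexity then gives $h^2(\bar\Lambda,\tilde\Lambda)\le C\log N+3L\omega$. Also, $3L\omega\le1$ except with probability $CN^{-29}$. By the triangle inequality, for $\kappa$ a large multiple of $\log N$, the last term of (16) has expectation at most $CN^{-27}$ on $\{n_1<L\}$.

Take expectations in (15), and use Cauchy–Schwarz again:

$$\bar\tau^2\le C\,\mathbb Eh^2(\Pi_a,\Pi_b)\,\big(\bar\tau\log N+N^{-27}\big).$$

With (14), this gives $\bar\tau\le C(T/J)\log N+CN^{-13}$. The proposition follows from (13) and $J/t\le4N$. ∎

## E Upper bounds

Put $r=\delta^2+(1+\log\mathcal M(\delta))/L$ for logarithmic loss, and $r=1/L$ for squared loss.

**Proposition E.1.** *Assume (5), with $N$ large. From exactly $N$ rows, algorithm 1 has regret at most $C\mathcal E$, where*

$$\mathcal E=r+\frac{\Gamma\,\Xi}N+\frac{(\log|\mathcal F|+Ke^{CL\delta^2})\log^2N}N+\frac{\log^{3/2}N}{\sqrt N},$$

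*and $\Xi$ is computed at the Poisson mean used in step 1.*

*Proof.* By (2) and (3), logarithmic regret is at most $B$ times the regret for the loss $\|f-g\|^2$. We treat that loss and squared loss together, using $|\pi(f)-\pi(g)|\le\|f-g\|$. Let $t_\pm=N\pm3\sqrt{N\log N}$. Subscripts $\pm$ refer to Poisson sampling with these means, and the subscript $N$ to a fixed sample size.

Categories with $n_j\ge L$ contribute at most $Cr$ to the risk, by lemma A.1 or by the variance of an average. Propositions C.1 and D.1 handle the other categories. Hence the risk of the algorithm satisfies $R_-\le R_-^*+C\mathcal E$. By (7),

$$R_N\le R_-+C/N,\qquad R_+^*\le R_N^*+C/N.$$

It remains to show that $R_-^*\le R_+^*+C\mathcal E$.

Define a separable rule as follows. For $n<L$, use the rule $g^\circ$ associated with $t_+$, subject to the replacement of step 3. For $n\ge L$, use step 4, which costs at most $Cr$ at either mean.

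At $t_+$, replacements concern only atypical categories. By proposition D.1, the risk on $\{n_j<L\}$ is at most $R_+^*+C\mathcal E$.

Let $e_j(n)$ be the conditional risk of this rule for category $j$ given $n_j=n<L$, and set $e_j(n)=0$ for $n\ge L$. It does not depend on the sampling mean. By (6), $e_j(n)\le C\log N/(n+1)$. For $n$ Poisson with mean $\lambda$, it follows that

$$\Big|\lambda\frac d{d\lambda}\mathbb Ee_j(n)\Big|=\big|\mathbb E(n-\lambda)e_j(n)\big|\le C\log N\ \mathbb E\frac{n+\lambda}{n+1}\le2C\log N.$$

Passing from $t_+$ to $t_-$ therefore costs at most $C\log N\log(t_+/t_-)\le C\mathcal E$. The rule is symmetric, so its risk at $t_-$ bounds $R_-^*$. ∎

### The upper bound of theorem 3.3

Put $\delta=2\varepsilon_N$. If $\delta>1$, the claim follows from the boundedness of the losses. Otherwise put $L=\lfloor\delta^{-2}\rfloor$. Then (5) holds, and $K\le CN\delta^2\log N$.

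Consider the atoms $(\lambda,f)$, where $f$ belongs to a $\delta$-net and $\lambda$ to the grid $\delta^2(1+\delta)^i$, $i\ge0$, stopped once it exceeds $N$. There are at most $K$ atoms. Let $\mathcal F$ consist of the sequences

$$F'_m=\sum_{(\lambda,f)}w_{\lambda,f}\,\mathrm{Poi}(m;\lambda)\,f^{\otimes m},\qquad w_{\lambda,f}\in\{1,\dots,N^4\}.$$

Thus $\log|\mathcal F|\le4K\log N$.

The divergence $D$ is subadditive in the pair of its arguments and has a nonnegative integrand. We may therefore approximate $F$ one category at a time, and integrate over all nonempty lists.

If $\lambda_j\ge\delta^2$, give weight one to an atom with $\|f-f_j\|\le\delta$ and $1\le\lambda/\lambda_j\le1+\delta$. The divergence is at most $D(\lambda_jf_j\|\lambda f)\le C\lambda_j\delta^2$.

If $\lambda_j<\delta^2$, give weight $\lambda_j/\delta^2$ to an atom $(\delta^2,f)$ with $\|f-f_j\|\le\delta$. On a list of length $m\ge1$, the ratio of the true intensity to its approximation is

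$$(\lambda_j/\delta^2)^{m-1}e^{\delta^2-\lambda_j}\prod_i\frac{f_j(y_i)}{f(y_i)}\le e^{\delta^2}\prod_i\frac{f_j(y_i)}{f(y_i)}.$$

The approximation has the smaller mass on nonempty lists, because $(1-e^{-\lambda})/\lambda$ decreases. The divergence is thus at most $\lambda_j\delta^2+\lambda_jD(f_j\|f)\le C\lambda_j\delta^2$.

The total weight is at most $N/\delta^2\le N^3$. Replacing each atom's weight $w$ by $\lfloor w\rfloor+1$ gives an element of $\mathcal F$ and adds at most $K$ to the divergence. Therefore $\Xi\le CN\delta^2\log^2N$, and

$$\mathcal E\le C\Gamma_N\,\varepsilon_N^2\log^2N+N^{-1/2}\log^{3/2}N.$$

By connectedness, the distances from a fixed point of $\mathcal P$ fill a nontrivial interval. Hence $\mathcal M(\varepsilon)\ge c/\varepsilon$ for small $\varepsilon$, and $\varepsilon_N^2\ge cN^{-1/2}$. The last term is absorbed. ∎

### The upper bounds of theorems 3.2 and 3.4

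Let $\mathcal P$ be totally bounded, fix $\eta>0$, and put $s=\lceil\sqrt N\rceil$. Let $\mathcal F$ consist of all sequences in which, separately for each $m\le L$,

$$F'_m=\frac zs\sum_{i=1}^sg_i^{\otimes m},$$

with $z\in\{1,\dots,N+1\}$ and $g_1,\dots,g_s$ in an $\eta$-net.

We approximate $F_m$ by Maurey's sampling argument (Pisier, 1981). Put $z_m=|F_m|$, and draw $s$ densities from the mixing distribution of $F_m/z_m$. Two densities in one cell of a $\delta$-net satisfy $(\int f^2/f')^m\le e^{4BL\delta^2}$. By lemma A.2, some draw approximates $F_m/z_m$ with squared Hellinger error at most $\mathcal M(\delta)e^{4BL\delta^2}/s$. Moving its components to the $\eta$-net moves the mixture by at most $Cm\eta^2$ in squared Hellinger distance.

For probability densities, $D(p\|q)\le(2+\log\|p/q\|_\infty)h^2(p,q)$ (Birgé and Massart, 1998). Here the ratio is at most $B^{2m}$. Taking $z=\lfloor z_m\rfloor+1$, we obtain

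$$D(F_m\|F'_m)\le1+Cmz_m\big(\mathcal M(\delta)e^{CL\delta^2}/s+L\eta^2\big).$$

Since $\sum_mmz_m\le N$,

$$\Xi\le C\Big(L\log N+L\sqrt N\log\mathcal M(\eta)+\sqrt N\,\mathcal M(\delta)e^{CL\delta^2}+NL\eta^2\Big). \tag{17}$$

The first two terms also bound $\log|\mathcal F|$. We use $\Gamma\le L$ in proposition E.1.

For theorem 3.2, keep $\delta,L,\eta$ fixed. Then (5) holds for large $N$, and

$$\limsup_{N\to\infty}\mathrm{Reg}_N^{\log}\le C\Big(\delta^2+\frac{1+\log\mathcal M(\delta)}L+L^2\eta^2\Big).$$

Let $\eta\to0$, then $L\to\infty$, then $\delta\to0$.

For theorem 3.4, choose $\delta\asymp(\log N)^{-1/\alpha}$ with $\mathcal M(\delta)\le N^{1/10}$. Choose $L=\lfloor c\delta^{-2}\log N\rfloor$, with $c\le1$ so small that the factors $e^{CL\delta^2}$ are at most $N^{1/10}$. Put $\eta=N^{-1/(10\alpha)}$, so that $\log\mathcal M(\eta)\le CN^{1/10}$. By (17), every term of $\mathcal E$ other than $r$ is at most $CN^{-c}$. Finally, $r\le C\delta^2$ for logarithmic loss, and $r\asymp\delta^2/\log N$ for squared loss. ∎

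## F Lower bounds

In both constructions, the frequencies are fixed and the densities $f_j$ are drawn independently. The minimax regret is at least the Bayes risk of this experiment minus the largest value of $R^*(P)$ on its support. Only $\mathbf y_j$ carries information about $f_j$. For logarithmic loss, we use $D\ge h^2$ and the triangle inequality for $h$, so the encoder's outputs need not satisfy (2).

### Theorem 3.3, and squared loss in theorem 3.4

Put $\varepsilon=\min(\varepsilon_N/2,1)$, so that $\varepsilon\asymp\varepsilon_N$ and $\mathcal M(\varepsilon)>N\varepsilon^3$. For a small constant $c_1$, put

$$J=\lfloor c_1N\varepsilon^2/\log N\rfloor,\qquad\ell=N/J.$$

We have $J\ge1$ for large $N$, and $\ell\varepsilon^2\ge c_1^{-1}\log N$.

Assign to the $J$ categories distinct pairs $(g,v)$, with $g$ in an $\varepsilon$-separated subset of $\mathcal P$ and $v\in\{1,\dots,\lfloor1/\varepsilon\rfloor\}$. At least $N\varepsilon^2/2$ pairs are available. Take $p_j$ proportional to $1+v\varepsilon$. The expected counts lie in $[\ell/2,2\ell]$, and those with different $v$ differ by at least $\ell\varepsilon/2$.

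Put $u=(4B\ell)^{-1/2}$, which is at most $\varepsilon/10$ for large $N$. For logarithmic loss, connectedness provides for each $g$ a density $g'\in\mathcal P$ with $\|g-g'\|=u$. For squared loss, (M) provides one with $\|g-g'\|\le u$ and $|\pi(g)-\pi(g')|\ge cu$. Let $f_j$ be $g$ or $g'$ according to independent fair coins.

Changing the $j$th coin changes the law of the data by a divergence of at most $2\ell Bu^2=1/2$. By Pinsker's inequality, the total variation distance is at most $1/2$. Le Cam's two-point argument gives a Bayes loss of at least $cu^2$ for each category. The Bayes risk is therefore at least $c/\ell$.

An oracle that knows $P$ can recognise each category from its own list. By Bernstein's inequality, $|n_j-Np_j|<\ell\varepsilon/4$ except with probability $CN^{-2}$, provided $c_1$ is small. This identifies $v$ and ensures $n_j\ge\ell/4$. Next apply lemma A.1 to $\mathcal G=\{f_i:i\in\mathbb J\}$, with $\delta=0$. It locates $f_j$ within $\varepsilon/10$, except with probability $N^{-2}$, and so identifies $g$.

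Knowing $P$ and $(g,v)$, the oracle returns $f_j$ exactly. On failure it returns some element of $\mathcal P$. This rule is symmetric and has risk at most $CN^{-2}$. The regret is thus at least

$$c/\ell-CN^{-2}\ge c\,\varepsilon_N^2/\log N.$$

The argument for squared loss used (M) but not connectedness. Under the entropy assumption of theorem 3.4, the definition of $\varepsilon_N$ gives $\varepsilon_N\asymp(\log N)^{-1/\alpha}$, and the claimed lower bound follows. ∎

### Logarithmic loss in theorems 3.2 and 3.4

Let $\mathcal S\subset\mathcal P$ be finite and $\varepsilon$-separated. Put $\ell=C_2\varepsilon^{-2}\log N$, with $C_2$ a large constant; in both applications, $1\le\ell\le N$ for large $N$. Take $\lfloor N/\ell\rfloor$ equally likely categories, and draw their densities uniformly from $\mathcal S$. The expected counts lie in $[\ell,2\ell]$.

The oracle applies the pilot to the at most $N$ densities that were drawn. By lemma A.1 and $\mathbb E[1/(n_j+1)]\le1/\ell$, its risk is at most $C\log N/\ell=C\varepsilon^2/C_2$.

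For any $\delta$, compare the law of $\mathbf y_j$ given $n_j$ with the uniform mixture over a $\delta$-net, as in Yang and Barron (1999). This gives

$$I(f_j;\text{data})\le\log\mathcal M(\delta)+2B\ell\delta^2.$$

By Fano's inequality, the Bayes risk is at least $c\varepsilon^2$, with $c$ depending only on $B$, as soon as

$$\log|\mathcal S|\ge2\big(\log2+\log\mathcal M(\delta)+2B\ell\delta^2\big). \tag{18}$$

For $C_2$ large, the regret is then at least $c\varepsilon^2/2$.

If $\mathcal P$ is not totally bounded, fix $\varepsilon$ with $\mathcal M(\varepsilon)=\infty$. Let $\delta$ be the diameter of $\mathcal P$, so that $\mathcal M(\delta)=1$. For each $N$, a large enough set $\mathcal S$ satisfies (18), so the regret stays bounded away from zero. This completes theorem 3.2.

If $\log\mathcal M(\varepsilon)\asymp\varepsilon^{-\alpha}$, take $|\mathcal S|=\mathcal M(\varepsilon)$ and $\delta=C_3\varepsilon$. Choose $C_3$ so that $\log\mathcal M(\delta)\le\frac14\log\mathcal M(\varepsilon)$ for small $\varepsilon$. Since $\ell\delta^2=C_2C_3^2\log N$, condition (18) holds for $\varepsilon=c(\log N)^{-1/\alpha}$ with $c$ small. This completes theorem 3.4. ∎
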